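# Exact rates of log-derivative penalized M-estimation with current status data

Claude

*Autonomous unpublished manuscript*

**Abstract** A monotone function $F$ is often estimated by penalizing $\int\{(\log F')^{(k-1)}\}^2$, which removes the monotonicity constraint. We determine the cost of this device when the true function is smooth but its derivative may vanish. We study penalized least squares and penalized likelihood with current status data, for a fixed order $k\ge2$ and a monitoring density bounded above and below. Over the distribution functions in a Sobolev ball of integer order $s\ge2$, the best worst-case $L_2$ rate is exactly $n^{-\sigma/(2\sigma+1)}$, where
$$\sigma=\min\Big\{\frac{sk}{s+k-1},\ \frac{5k}{2(k+1)}\Big\}.$$
The lower bound holds for all smoothing parameters simultaneously, so no tuning rule makes the estimator minimax. We also find the exact rate at every infinitely differentiable distribution function whose density has zeros, all of finite order. For a large enough complexity constant, the order-selecting estimator of Ma and Kosorok (2006) converges at rate exactly $n^{-7/20}$ at a cubic polynomial.

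**Keywords** Current status data · Monotone smoothing · Penalized M-estimator · Saturation

## 1 Introduction

Current status data record a monitoring time $T$ and the indicator $\Delta$ of whether an event time $Y$ has been reached by then. The nonparametric maximum likelihood estimator of the distribution function $F_0$ of $Y$ converges at rate $n^{-1/3}$ (Groeneboom and Wellner, 1992). If $F_0$ has $s$ square integrable derivatives, the minimax rate is $n^{-s/(2s+1)}$, and one would like to attain it with a monotone estimator. A convenient approach is to write $F'=e^a$ and penalize a derivative of $a$. Silverman (1982) used this idea for densities and Ramsay (1998) for monotone regression. Ma and Kosorok (2006) applied it to current status data and let the data select the order of the penalty.

Our question comes from a mismatch in the last paper. Its smoothness assumption concerns $F_0$, while its penalty concerns $\log F_0'$. If the density has a zero, the penalty of the truth is infinite, however smooth $F_0$ may be. The penalty can still be moderate at functions close to $F_0$, and $F_0$ is easier to approximate than its density. It is therefore not clear whether any accuracy is lost. How much of the smoothness of $F_0$ can such a penalty use?

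The rate theory we know for logarithmic penalties assumes that the logarithm itself is smooth (Silverman, 1982; Gu and Qiu, 1993). Ray and Schmidt-Hieber (2016) studied the loss of smoothness under logarithms and square roots, and obtained rates for wavelet estimators under flatness conditions at the zeros. In approximation theory, monotonicity does not reduce the order of spline approximation (DeVore, 1977), whereas enforcing positivity through B-spline coefficients does (de Boor and Daniel, 1974). None of these results gives the rate of the penalized estimator, and to our knowledge it has not been determined before.

We obtain matching upper and lower bounds, with no flatness condition and no logarithmic gap. Two obstructions decide the rate: small rapid oscillations of the density near the value zero, and a single zero of low order. The main step is to prove that nothing worse can occur.

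Section 2 states the results. Section 3 solves the underlying approximation problem, and Sect. 4 treats the stochastic error and proves the main theorems. Section 5 contains concluding remarks. Two proofs are deferred to the Appendix.

## 2 Log-derivative penalized M-estimation

### 2.1 Data and model assumptions

We observe $n$ independent copies of $(T,\Delta)$, where $\Delta=1\{Y\le T\}$, and rescale the monitoring window to $[0,1]$. The loss is either $L(y,u)=(y-u)^2$ or $L(y,u)=-y\log u-(1-y)\log(1-u)$. We assume throughout:

A1. $Y$ and $T$ are independent, and $T$ has a density on $[0,1]$ that is bounded away from zero and infinity.

A2. $F_0$ belongs to the set $\mathbb M$ of nondecreasing maps from $[0,1]$ into a known compact interval $U$, where $[1/4,3/4]\subset U\subset[0,1]$. For the likelihood loss, $U\subset(0,1)$.

Write $f_0=F_0'$, and let $\|\cdot\|$ and $\|\cdot\|_n$ be the $L_2[0,1]$ and empirical $L_2$ norms. Put $E_1=[0,1]$ and $E_2=[-1,2]$. For an integer $s\ge2$, a radius $R>0$ and $\nu\in\{1,2\}$, define
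$$\mathbb S_{s,\nu}=\{F_0\in\mathbb M:\ f_0\text{ has a nonnegative extension to }E_\nu\text{ with }\|f_0\|_{W^{s-1,2}(E_\nu)}\le R\}.$$
Thus $\mathbb S_{s,1}$ is the monotone part of a Sobolev ball. Its subset $\mathbb S_{s,2}$ requires smoothness beyond the window, which excludes simple zeros at the endpoints when $s\ge3$.

### 2.2 The penalized M-estimators

For an integer $k\ge2$, write $m=k-1$. Let $\mathbb F_k$ consist of the $F\in\mathbb M$ of the form $F(t)=F(0)+\int_0^te^{a}$ with $a\in W^{m,2}[0,1]$, and put $J_k(F)=\|a^{(m)}\|$. For $\lambda\ge0$, let $\hat F_{k,\lambda}$ be any element of $\mathbb F_k$ that comes within $1/n$ of the infimum of
$$\frac1n\sum_{i=1}^nL(\Delta_i,F(T_i))+\lambda^2J_k^2(F).\tag{1}$$
The case $k=2$ is Ramsay's penalty $\int(F''/F')^2$.

We write "w.p.a.1" for a statement that holds on an event of probability tending to one. These events will not depend on which near-minimizer is chosen. The positive constants $c$ and $C$ may change between occurrences but never depend on $n$ or $\lambda$.

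### 2.3 Asymptotic properties

Define
$$\sigma_O(s,k)=\frac{sk}{s+k-1},\qquad\sigma_Z(\gamma,k)=\frac{k(2\gamma+3)}{2(k+\gamma)}.$$
Both increase with $k$ and are smaller than $k$, and $\sigma_O(s,k)<s$.

**Theorem 2.1** *(Exact rate over Sobolev balls) Fix integers $s,k\ge2$ and $\nu\in\{1,2\}$, and let $\sigma=\min\{\sigma_O(s,k),\sigma_Z(\nu,k)\}$.*

*(a) Let $\lambda_n\to0$ be deterministic with $\lambda_n\ge n^{-k/(2\sigma+1)}$. Then $\|\hat F_{k,\lambda_n}-F_0\|\le C\lambda_n^{\sigma/k}$ w.p.a.1, uniformly over $F_0\in\mathbb S_{s,\nu}$. Along some sequence of $F_0$ in $\mathbb S_{s,\nu}$, we also have $\|\hat F_{k,\lambda_n}-F_0\|\ge c\lambda_n^{\sigma/k}$ w.p.a.1.*

*(b) Along some sequence of $F_0$ in $\mathbb S_{s,\nu}$, w.p.a.1,*
$$\min_{2\le k'\le k}\ \inf_{\lambda\ge0}\|\hat F_{k',\lambda}-F_0\|\ge cn^{-\sigma/(2\sigma+1)}.$$

The choice $\lambda_n=n^{-k/(2\sigma+1)}$ in (a) attains the bound in (b). Part (b) covers cross validation, and even an oracle that knows $F_0$. Since $\sigma<s$, the estimator is never minimax. Table 1 lists some exponents.

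**Table 1** The exponent $\sigma/(2\sigma+1)$ over $\mathbb S_{s,1}$

| | $s=2$ | $s=3$ | $s=4$ | $s=5$ |
|---|---|---|---|---|
| $k=2$ | 4/11 | 3/8 | 8/21 | 5/13 |
| $k=3$ | 3/8 | 9/23 | 15/38 | 15/38 |
| $k=4$ | 8/21 | 2/5 | 2/5 | 2/5 |
| minimax | 2/5 | 3/7 | 4/9 | 5/11 |

A loss also occurs at fixed, very smooth functions.

**Theorem 2.2** *(Exact rate at a fixed distribution) Let $F_0\in\mathbb M\cap C^\infty[0,1]$. Suppose that $f_0$ has a zero in $[0,1]$ and that all its zeros have finite order, the smallest being $\gamma$. For $k\ge2$, all bounds of Theorem 2.1 hold at this fixed $F_0$, with $\sigma=\sigma_Z(\gamma,k)$.*

For example, at $F_0(t)=1/2+t^2/4$ no fixed order $k\ge2$ and no tuning reaches the rate $n^{-5/12}$. At $F_0(t)=1/2+(t-1/2)^3$ none reaches $n^{-7/16}$.

### 2.4 Tuning parameter selection

The customary choice is $\lambda_k=n^{-k/(2k+1)}$. By Theorem 2.1(a), its worst-case rate is exactly $n^{-\sigma/(2k+1)}$. For $k=s=2$ this is $n^{-4/15}$, which is slower than the rate of the unsmoothed estimator.

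Ma and Kosorok (2006) minimize
$$\frac1n\sum_{i=1}^nL(\Delta_i,F(T_i))+\lambda_k^2\{J_k^2(F)+\lambda_0^2\}\tag{2}$$
jointly over $F$ and $1\le k\le\bar k$, where $J_1^2(F)=\int(F'/F)^2$ and $\lambda_0$ is a large constant. They display the loss as a sum. We use the average, as their rates and the result of van de Geer (2001) that they apply require. Let $(\hat k,\hat F)$, with $\hat F\in\mathbb M$, come within $1/n$ of the infimum of (2).

**Corollary 2.1** *(The order-selecting estimator) Let $F_0(t)=1/2+(t-1/2)^3$ and $\bar k\ge2$. If $\lambda_0$ is a sufficiently large constant, then w.p.a.1*
$$\hat k=2,\qquad\|\hat F-F_0\|\asymp\|\hat F-F_0\|_n\asymp n^{-7/20},\qquad J_2(\hat F)\le Cn^{1/20}.$$

This example satisfies the assumptions of their Lemma 2.1, including the condition $J(\hat F)=o_p(n^{1/12})$. That lemma would give a rate of $n^{-2/5}$ or better. It therefore needs a further hypothesis, such as the finiteness of the penalty at $F_0$, which its proof uses.

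## 3 Approximation by integrated exponentials

The bias is governed by
$$K_k(\lambda)=\inf_{F\in\mathbb F_k}\{\|F-F_0\|^2+\lambda^2J_k^2(F)\}.$$
We repeatedly use the following consequence of the chain rule. If $f>0$ and $\rho>0$, then
$$|f^{(i)}|\le Cf\rho^{-i}\ \ (1\le i\le m)\quad\Longrightarrow\quad|(\log f)^{(m)}|\le C'\rho^{-m}.\tag{3}$$

### 3.1 Two obstructions

**Lemma 3.1** *Let $\Phi\in C^1[0,1]$ be nondecreasing and nonconstant, and suppose $\Phi'$ has a zero. For each $B$ there is $c>0$ such that $\|F-\Phi\|\ge c$ whenever $F'=e^a$ and $\|a^{(m)}\|\le B$.*

*Proof* Otherwise some sequence $F_j$ of this kind converges to $\Phi$ in $L_2$, and hence pointwise on $(0,1)$ by monotonicity. Choose $m$ disjoint closed intervals in $(0,1)$ on which $\Phi'>0$. By the mean value theorem, each contains a sequence of points along which $a_j$ stays bounded. Each $a_j$ is uniformly within $B$ of a polynomial of degree less than $m$, so Lagrange interpolation shows that $\sup_j\|a_j\|_\infty<\infty$. Then $\Phi'$ is bounded away from zero, a contradiction. □

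Fix $\bar k\ge2$. We consider two cases, indexed by a small $h>0$.

*Case Z.* The function $F_0$ is as in Theorem 2.2. Put $\epsilon=h^{\gamma+3/2}$, $M_k=h^{3/2-k}$ and $\sigma_k=\sigma_Z(\gamma,k)$.

*Case O.* Let $F_0(0)=1/2$ and
$$f_0(t)=\eta\big[\zeta(t)+h^{s-1}\{1+\cos(2\pi t/h)\}\big],\qquad\zeta(t)=(t-1/2)_+^{s+\bar k}.$$
For a small fixed $\eta>0$, we have $F_0\in\mathbb S_{s,2}$ for all $h\le1$. Put $\epsilon=h^s$, $M_k=h^{1-k}$ and $\sigma_k=\sigma_O(s,k)$.

In both cases
$$M_k=\epsilon^{1-k/\sigma_k}.\tag{4}$$

**Lemma 3.2** *In either case there are a constant $A$ and an interval $S$ such that the following hold for $2\le k\le\bar k$ and all small $h$.*

*(i) Some $F_1\in\mathbb F_k$ satisfies $\|F_1-F_0\|\le A\epsilon$, $J_k(F_1)\le AM_k$ and*
$$F_0(1-F_0)\ge1/A,\quad F_1'\ge1/A,\quad|F_1^{(i)}|\le A\ \ (1\le i\le k)\quad\text{on }S.\tag{5}$$

*(ii) For each $B$ there is $c_B>0$ such that every $F\in\mathbb F_k$ with $J_k(F)\le BM_k$ has $\|F-F_0\|\ge c_B\epsilon$.*

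*Proof* Rescaling an interval of length $h$ to $[0,1]$ multiplies $\int(a^{(m)})^2$ by $h^{2m-1}$. Increasing affine changes in the values of $F$ leave this integral unchanged.

*Case Z.* Let $x_j$ be the finitely many zeros of $f_0$, with orders $\gamma_j$. Take a smooth $\chi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Put $\chi_j(t)=\chi((t-x_j)/h)$, and define $F_1(0)=F_0(0)$ and
$$F_1'=f_0+\sum_j\chi_j(c_j-f_0),\qquad c_j=\frac{\int_0^1\chi_jf_0}{\int_0^1\chi_j}\asymp h^{\gamma_j}.$$
Then $F_1(1)=F_0(1)$. The difference $F_1-F_0$ is $O(h^{\gamma+1})$ and vanishes outside a set of measure $O(h)$. In a fixed neighborhood of $x_j$, we have $F_1'\asymp(h+|t-x_j|)^{\gamma_j}$, and (3) applies with $\rho=h+|t-x_j|$. Hence $J_k^2(F_1)\le Ch^{1-2m}$. Any closed interval in $(0,1)$ free of zeros serves as $S$.

For (ii), let $x_j$ have order $\gamma$, and assume $x_j<1$ by reflection. The functions $y\mapsto h^{-\gamma-1}\{F_0(x_j+hy)-F_0(x_j)\}$ converge uniformly on $[0,1]$ to a positive multiple of $y^{\gamma+1}$. Apply Lemma 3.1 to $F$ rescaled in the same way.

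*Case O.* Take $F_1(0)=1/2$ and $F_1'=\eta(\zeta+h^{s-1})$, so that $|F_1-F_0|\le\eta h^s$. For $i\le\bar k$,
$$|\zeta^{(i)}|\le C\zeta^{1-i/(s+\bar k)}\le C(\zeta+h^{s-1})h^{-i}.$$
Thus (3) gives (i), with $S=[3/4,1]$.

For (ii), note that on each cell $[jh,(j+1)h]\subset[0,1/2]$, the function $F_0$ is a rescaled copy of $\Phi(y)=y+\sin(2\pi y)/(2\pi)$, with height $\eta h^s$. If $J_k(F)\le Bh^{-m}$, at least half of these cells have $\int(a^{(m)})^2\le CB^2h^{1-2m}$. By Lemma 3.1, each of them contributes at least $ch^{2s+1}$ to $\|F-F_0\|^2$. □

Taking $\lambda=\epsilon/M_k$ and using (4), we obtain in both cases
$$K_k(\lambda)\asymp\lambda^{2\sigma_k/k}.\tag{6}$$

### 3.2 The matching upper bound

**Theorem 3.1** *(Approximation rate) With $\sigma$ as in Theorem 2.1, $K_k(\lambda)\le C\lambda^{2\sigma/k}$ for all $F_0\in\mathbb S_{s,\nu}$ and $0<\lambda\le1$.*

Write $f=f_0$. For a dyadic interval $I\subset[0,1]$, let $cI$ denote its concentric dilation by a factor $c$. Put $I^*=3I\cap[0,1]$ and $\tau_I=\lambda|I|^{-k}$. Call $I$ *regular* if both of the following hold.

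P1. Some polynomial $P$ of degree at most $s-2$ satisfies $|f-P|\le\tau_I$ on $I^*$.

P2. $\sup_{I^*}f\le2\inf_{I^*}f+\tau_I$.

Let $\mathcal B$ consist of $[0,1]$ and all irregular dyadic intervals. It is finite because $f$ is bounded. Theorem 3.1 follows from the next two lemmas.

**Lemma 3.3** $K_k(\lambda)\le C\lambda^2\sum_{I\in\mathcal B}|I|^{1-2m}$.

*Proof* If $f\equiv0$, linear functions of small slope give $K_k(\lambda)=0$. So assume $f\not\equiv0$.

We use a Whitney decomposition (Stein, 1970, Chap. VI). The function
$$\rho(t)=\min_{I\in\mathcal B}\{|I|+\operatorname{dist}(t,I)\}$$
is 1-Lipschitz with values in $(0,1]$. Partition $[0,1]$ into the maximal dyadic intervals $I_j$ satisfying $4|I_j|\le\inf_{I_j}\rho$. Write $\ell_j$ for the length of $I_j$, $t_j$ for its midpoint, and $\tau_j=\tau_{I_j}$. Every $I_j$ is regular, since otherwise $\rho\le\ell_j$ on $I_j$. Maximality gives $3\ell_j\le\rho\le11\ell_j$ on $I_j^*$. Therefore
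$$\sum_j\ell_j^{1-2m}\asymp\int_0^1\rho^{-2m}\le C\sum_{I\in\mathcal B}|I|^{1-2m}.\tag{7}$$
Overlapping $I_j^*$ have comparable lengths, so their overlap is bounded. Choose a smooth partition of unity $\chi_j\ge0$ on $[0,1]$, with $\chi_j$ supported in $I_j^*$, $|\chi_j^{(i)}|\le C\ell_j^{-i}$ and $\int\chi_j\asymp\ell_j$.

Call $j$ *high* if $\inf_{I_j^*}f\ge3\tau_j$. For high $j$ put $Q_j=P_j-2\tau_j$, with $P_j$ from P1. For other $j$ put $Q_j=0$. By P1 and P2,
$$Q_j\ge0\quad\text{and}\quad0\le f-Q_j\le7\tau_j\quad\text{on }I_j^*.$$
The mass $e_j=\int\chi_j(f-Q_j)$ is thus at most $C\tau_j\ell_j$. For high $j$ it is also at least $c\tau_j\ell_j$.

We spread this mass out with heavy tails. Let $\varphi_j$ be the probability density on $[0,1]$ proportional to $\{1+(t-t_j)^2/\ell_j^2\}^{-2}$, and set
$$f_1=\sum_j(\chi_jQ_j+e_j\varphi_j),\qquad F_1(t)=F_0(0)+\int_0^tf_1.$$
Some $e_j$ is positive, so $f_1>0$. Also $F_1(1)=F_0(1)$, so $F_1\in\mathbb F_k$.

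*The penalty.* Since $\rho(t)\le11\ell_j+|t-t_j|$, we have $|\varphi_j^{(i)}|\le C\varphi_j\rho^{-i}$ on all of $[0,1]$. Now let $j$ be high and $t\in I_j^*$. By P2, $0\le Q_j\le3f(t)$ on $I_j^*$, so Markov's inequality for polynomials gives
$$|(\chi_jQ_j)^{(i)}(t)|\le Cf(t)\rho(t)^{-i}.$$
Moreover, $f(t)\le f_1(t)+C\tau_j$ and $f_1(t)\ge e_j\varphi_j(t)\ge c\tau_j$, so $f(t)\le Cf_1(t)$. Summing over $j$ yields $|f_1^{(i)}|\le Cf_1\rho^{-i}$ for $i\le m$. By (3), $J_k^2(F_1)\le C\int\rho^{-2m}$.

*The error.* Write $F_1-F_0=\sum_jH_j$, where $H_j(t)=\int_0^t\{e_j\varphi_j-\chi_j(f-Q_j)\}$. The integrand has total integral zero and is bounded by $C\tau_j(1+|t-t_j|/\ell_j)^{-4}$. Hence
$$|H_j(t)|\le C\tau_j\ell_j(1+|t-t_j|/\ell_j)^{-3}.$$
For $u\in L_2$ with Hardy–Littlewood maximal function $u^*$, it follows that $\int|H_ju|\le C\tau_j\ell_j\int_{I_j}u^*$. Since $\|u^*\|\le C\|u\|$, duality gives
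$$\|F_1-F_0\|^2\le C\sum_j\tau_j^2\ell_j^3=C\lambda^2\sum_j\ell_j^{1-2m}.$$
Now apply (7). □

To count irregular intervals we need the following fact. Its proof groups nodal intervals by Rolle's theorem, an idea taken from Ghisi and Gobbino (2013).

**Technical Tool 3.1** Let $q\ge1$ be an integer and $u\in W^{q,2}(E_\nu)$. For each component $N$ of $\{u\ne0\}$, let $u_N=\sup_N|u|$. Then $\sum_Nu_N^{1/q}\le C\|u\|_{W^{q,2}}^{1/q}$.

*Proof* Order any finite collection of components from left to right, and group it into consecutive blocks of $q+1$. At most $q$ components remain, and these are controlled by $\|u\|_\infty\le C\|u\|_{W^{q,2}}$. The convex hull $I$ of a block contains $q$ zeros of $u$. Each of $u,\dots,u^{(q-1)}$ therefore vanishes in $I$, and $\sup_I|u|\le|I|^{q-1/2}\|u^{(q)}\|_{L_2(I)}$. The hulls have disjoint interiors, so Hölder's inequality finishes the proof. □

**Lemma 3.4** $\lambda^2\sum_{I\in\mathcal B}|I|^{1-2m}\le C\lambda^{2\sigma/k}$.

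*Proof* When $s=2$, both values of $\nu$ give the same $\sigma$, and we may take $\nu=1$. Thus assume $q=s-1-\nu\ge0$. Put
$$h=\lambda^{1/(s+k-1)},\qquad\beta=\frac{2m-1}{k+\nu}.$$
Then $\lambda^2h^{-2m}=\lambda^{2\sigma_O(s,k)/k}$ and $\lambda^{2-\beta}=\lambda^{2\sigma_Z(\nu,k)/k}$. It suffices to bound the sum by $C(h^{-2m}+\lambda^{-\beta})$.

All dyadic intervals of length at least $h/16$ together contribute at most $Ch^{-2m}$. From now on let $\ell=|I|<h/16$ and $\tilde I=27I\cap E_\nu$.

*Step 1.* If P2 fails, then
$$\sup_{I^*}f+\tau_I\le12\,\ell^{\nu-1}\int_{\tilde I}|f^{(\nu)}|.\tag{8}$$
Indeed, the left side is less than $2\omega$, where $\omega$ is the oscillation of $f$ on $I^*$. This proves (8) for $\nu=1$. For $\nu=2$ we use Glaeser's (1963) argument. Choose $x\in I^*$ with $|f'(x)|\ge\omega/(3\ell)$, and move a distance $12\ell$ in the direction of descent. We stay in $27I\subset E_2$, where $f\ge0$. Taylor's formula gives $0\le2\omega-4\omega+12\ell\int_{\tilde I}|f''|$, and (8) follows.

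*Step 2.* Suppose P1 fails, or that P2 fails and $q=0$. Taylor's formula or (8) then gives
$$\tau_I\le C\ell^{s-3/2}\|f^{(s-1)}\|_{L_2(\tilde I)}.$$
The $\tilde I$ of a given length have bounded overlap, so there are at most $C\lambda^{-2}\ell^{2s+2k-3}$ such intervals of length $\ell$. Summing over dyadic $\ell<h$, they contribute at most $C\lambda^{-2}\sum_\ell\ell^{2s}\le Ch^{-2m}$.

*Step 3.* Suppose P2 fails and $q\ge1$. Let $u=f^{(\nu)}$. Assign $I$ to a component $N$ of $\{u\ne0\}$ that contains a maximizer of $|u|$ over $\tilde I$. By (8), there is a constant $C_1$ such that on $I^*$
$$\tau_I\le f+\tau_I\le C_1\ell^\nu u_N=\tau_I(\ell/\ell_N)^{k+\nu},\qquad\ell_N=\Big(\frac{\lambda}{C_1u_N}\Big)^{1/(k+\nu)}.\tag{9}$$
In particular, $\ell\ge\ell_N$.

Fix $N$ and $\ell$. On $N$ the function $f$ is monotone, convex or concave, so $N$ splits into at most two intervals of monotonicity. Apart from a bounded number of exceptions, each assigned $I$ has $I^*$ inside one of these two pieces. Failure of P2 means that $f+\tau_I$ changes by a factor of more than two across $I^*$. Dyadic intervals of length $\ell$ whose positions agree modulo three have nonoverlapping $I^*$. By monotonicity and (9), at most $C\{1+\log(\ell/\ell_N)\}$ intervals of length $\ell$ are therefore assigned to $N$.

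Summing over dyadic $\ell\ge\ell_N$, the component $N$ contributes at most
$$C\ell_N^{1-2m}\le C(u_N/\lambda)^\beta.$$
It contributes only if $\ell_N<h$, which forces $u_N\ge ch^q$. We now apply Technical Tool 3.1. If $\beta\ge1/q$, the total is at most $C\lambda^{-\beta}$. If $\beta<1/q$, then $u_N^\beta\le Cu_N^{1/q}h^{q\beta-1}$, and the total is at most $C\lambda^{-\beta}h^{q\beta-1}=Ch^{-2m}$. □

## 4 The stochastic error

### 4.1 An oracle inequality

A bound on $J_k(F)$ does not bound any Sobolev norm of $F$, even when $J_k(F)=0$. The usual entropy estimate nevertheless holds, as we prove in Appendix A.

**Lemma 4.1** *(Entropy) For $M\ge1$, $0<\epsilon\le1$ and every probability measure $Q$ on $[0,1]$,*
$$\log N\big(\epsilon,\{F\in\mathbb F_k:J_k(F)\le M\},L_2(Q)\big)\le C(M/\epsilon)^{1/k}.$$

Put $\xi_i=\Delta_i-F_0(T_i)$. Let $\psi(u)=2u$ for least squares and $\psi(u)=\log\{u/(1-u)\}$ for the likelihood. After subtracting the average loss of $F_0$, criterion (1) becomes
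$$\Gamma_\lambda(F)=D_n(F)-\Xi_n(F)+\lambda^2J_k^2(F),\qquad\Xi_n(F)=\frac1n\sum_i\xi_i\{\psi(F(T_i))-\psi(F_0(T_i))\}.$$
Here $D_n$ is the average squared distance or Bernoulli Kullback–Leibler divergence, so $D_n(F)\asymp\|F-F_0\|_n^2$ on $\mathbb M$. Define
$$\delta_n=(n^{-1}\log n)^{1/2},\qquad d(F)=\|F-F_0\|+\delta_n,\qquad V_k(\lambda)=n^{-1}\lambda^{-1/k}+\lambda^2+\delta_n^2.$$

**Lemma 4.2** *The following hold w.p.a.1, uniformly over $F_0\in\mathbb M$ with a given Lipschitz constant. For all $F\in\mathbb M$, we have $\|F-F_0\|_n+\delta_n\asymp d(F)$ and*
$$|\Xi_n(F)|\le Cn^{-1/2}d(F)^{1/2}+C\delta_nd(F).\tag{10}$$
*For all $F\in\mathbb F_k$, $b>0$, $0<\theta\le1$ and $\lambda>0$,*
$$|\Xi_n(F)|\le C(nb)^{-1/2}\big[\theta b^k\{1+J_k(F)\}+\theta^{-1}d(F)\big]+C\delta_nd(F),\tag{11}$$
$$\Gamma_\lambda(F)+CV_k(\lambda)\asymp\|F-F_0\|^2+\lambda^2J_k^2(F)+V_k(\lambda).\tag{12}$$
*Consequently, for all $\lambda>0$,*
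$$\|\hat F_{k,\lambda}-F_0\|^2+\lambda^2J_k^2(\hat F_{k,\lambda})\le C\{K_k(\lambda)+V_k(\lambda)\}.\tag{13}$$

*Proof* Divide $[0,1]$ into $N=\lfloor n/(C_0\log n)\rfloor$ equal cells, with $C_0$ large. By Bernstein's inequality, w.p.a.1 each cell contains between $cn/N$ and $Cn/N$ monitoring times. We condition on such a design.

Let $u=F-F_0$. If $t$ lies in one cell and $t'$ in the next, then $u(t)\le u(t')+C/N$. Hence the supremum of $u_+$ on a cell is at most its infimum on the next cell plus $C/N$. The same holds for $u_-$ and the preceding cell. Since $|u|\le1$, the two end cells contribute $O(1/N)$ to either squared norm. This proves the norm comparison.

The rest follows the peeling method of van de Geer (2000). By Hoeffding's inequality, $\sqrt n\,\Xi_n$ has sub-Gaussian increments for $\|\cdot\|_n$, and it vanishes at $F_0$. Dudley's bound (Vershynin, 2018, Theorem 8.1.6) states that, with probability at least $1-2e^{-x^2}$, the oscillation of such a process is at most a constant times the sum of the entropy integral and $x$ times the diameter.

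Apply this to $\{F\in\mathbb F_k:\|F-F_0\|_n\le r,\ J_k(F)\le M\}\cup\{F_0\}$, using Lemma 4.1 and $x=(M/r)^{1/(2k)}+\sqrt{\log n}$. Over all dyadic $r\le1\le M$, the failure probabilities sum to $O(1/n)$. Thus
$$|\Xi_n(F)|\le Cn^{-1/2}d(F)^{1-1/(2k)}\{1+J_k(F)\}^{1/(2k)}+C\delta_nd(F).$$
The weighted arithmetic–geometric mean inequality gives (11). The entropy bound $C/\epsilon$ for $\mathbb M$ gives (10) in the same way.

Finally, (11) with $b=\lambda^{1/k}$ and $\theta=1$ bounds $|\Xi_n(F)|$ by an arbitrarily small multiple of $d(F)^2+\lambda^2J_k^2(F)$ plus a constant times $V_k(\lambda)$. This yields (12), and hence (13). □

### 4.2 Undersmoothing cannot help

The next lemma shows that a fit rough enough to follow a zero of the density must also follow the noise elsewhere. Its proof, in Appendix B, compares the criterion near $F_0$ with its global infimum. Chatterjee (2014) used such a comparison for least squares over convex sets.

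**Lemma 4.3** *Let $1\le M_n=o(n^{m/3})$ and $v_n=n^{-k/(2k+1)}M_n^{1/(2k+1)}$. Let $F_0\in\mathbb M$ and $F_1\in\mathbb F_k$ be deterministic, possibly depending on $n$. Suppose that, for a fixed constant $A$ and a fixed interval $S$, $F_0$ is $A$-Lipschitz, (5) holds, $\|F_1-F_0\|\le Av_n$ and $J_k(F_1)\le AM_n$. Then there are $B,c>0$ such that, w.p.a.1, for every $\lambda\ge0$,*
$$J_k(\hat F_{k,\lambda})\le BM_n\qquad\text{or}\qquad\|\hat F_{k,\lambda}-F_0\|\ge cv_n.$$

### 4.3 Proofs of the main results

*Proof of Theorems 2.1 and 2.2* In part (a), $V_k(\lambda_n)\le C\lambda_n^{2\sigma/k}$. The upper bounds follow from (13), together with Theorem 3.1 or (6).

For the lower bounds of Theorem 2.2, use Case Z with $\bar k=k$. For those of Theorem 2.1, use Case O if $\sigma=\sigma_O(s,k)$. Otherwise use Case Z with $F_0=1/2+\eta t^2$ when $\nu=1$, or with $F_0=1/2+\eta(t-1/2)^3$ when $\nu=2$. These functions belong to $\mathbb S_{s,\nu}$ for small $\eta$. In every case $\sigma=\sigma_k$.

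For (a), choose $h$ so that $\epsilon=\lambda_n^{\sigma/k}$. Then $\lambda_nM_k=\epsilon$ by (4). Lemma 3.2(i) and (13) give $J_k(\hat F_{k,\lambda_n})\le BM_k$, and Lemma 3.2(ii) gives the lower bound.

For (b), choose $h$ so that $\epsilon=n^{-\sigma/(2\sigma+1)}$, and fix $2\le k'\le k$. We apply Lemma 4.3 with order $k'$ and $M_n=M_{k'}$. Since $h^2\ge\epsilon\ge n^{-1/2}$, we have $1\le M_{k'}\le n^{(k'-1)/4}$. By (4), the inequality $\epsilon\le v_n$ is equivalent to $\epsilon^{2+1/\sigma_{k'}}\le1/n$, which holds because $\sigma_{k'}\le\sigma$. Lemma 3.2(i) therefore supplies the hypotheses. In the first alternative of Lemma 4.3, the error is at least $c_B\epsilon$ by Lemma 3.2(ii). In the second, it is at least $cv_n\ge c\epsilon$. There are only finitely many $k'$, so the proof is complete. □

*Proof of Corollary 2.1* Subtract the average loss of $F_0$ from (2). By (10), $D_n(F)-\Xi_n(F)\ge-C_2n^{-2/3}$ for all $F\in\mathbb M$. If $\lambda_0^2\ge C_2+1$, the criterion for $k=1$ is thus at least $n^{-2/3}$.

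For $k\ge2$, apply (6) with $\gamma=2$. It gives $K_k(\lambda_k)\asymp\lambda_k^{7/(k+2)}$, which is of larger order than $V_k(\lambda_k)+\lambda_k^2\lambda_0^2$. By (12), the infimum of the criterion at order $k$ is of exact order
$$n^{-7k/\{(k+2)(2k+1)\}}.$$
This equals $n^{-7/10}$ for $k=2$ and is at least $n^{-3/5}$ for $k\ge3$. Hence $\hat k=2$.

Theorem 2.2, with $\sigma=7/4$ and $\lambda_n=n^{-2/5}$, now gives the rate $n^{-7/20}$. Lemma 4.2 transfers it to $\|\cdot\|_n$, and (13) bounds $J_2(\hat F)$. □

## 5 Concluding remarks

The loss of accuracy comes from the penalty and not from monotonicity. If one penalizes $\|F^{(s)}\|^2$ and keeps the constraint $F\in\mathbb M$, the truth has bounded penalty, and the standard entropy argument gives the rate $n^{-s/(2s+1)}$ (van de Geer, 2000; see also Mammen and Thomas-Agnan, 1999). That formulation is preferable whenever the density may vanish.

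For least squares, our proofs use the binary responses only through the independence, boundedness and nondegeneracy of the centered errors $\xi_i$. Theorems 2.1 and 2.2 therefore also hold for least squares over $\mathbb F_k$ in monotone regression, with bounded nondegenerate i.i.d. errors of mean zero that are independent of the design. This includes Ramsay's penalty.

We have not treated orders that grow with $n$, fixed-knot approximations to (1), or the regression parameter of the Cox model. The first-order penalty $J_1$ acts on $\log F$ rather than $\log F'$, and it enters only Corollary 2.1.

## Appendix A

### Entropy calculation

We use four published results.

1. Uniformly bounded monotone functions have $L_2(Q)$ entropy at most $C/\epsilon$, for every $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).
2. A uniformly bounded VC-subgraph class has $L_2(Q)$ entropy at most $C\log(C/\epsilon)$, with $C$ depending only on the bound and the index (ibid., Theorem 2.6.7).
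3. The unit ball of $W^{m,2}[0,1]$ has sup-norm entropy at most $C\epsilon^{-1/m}$ (Birman and Solomjak, 1967).
4. Suppose a linear operator between Banach spaces is within $AN^{-k}$ of an operator of rank less than $N$, for every $N\ge1$. Then the image of the unit ball has entropy at most $C_k(A/\epsilon)^{1/k}$ (Carl, 1981).

*Proof of Lemma 4.1* If $M^{1/m}\ge1/\epsilon$, the first result suffices. Assume therefore that $M^{1/m}<1/\epsilon$, so that $M^{1/m}\le(M/\epsilon)^{1/k}$.

Write $a=p+r$, where $p$ is the Taylor polynomial of $a$ at zero of degree less than $m$. The possible remainders $r$ have a sup-norm 1-net, chosen among themselves, of log-cardinality at most $CM^{1/m}$. Fix a point $r_0$ of this net with $\|r-r_0\|_\infty\le1$, and put $w=e^{r-r_0}$. The Gagliardo–Nirenberg inequalities give $\|(r-r_0)^{(i)}\|_{L_{2m/i}}\le CM^{i/m}$ for $1\le i\le m$. The chain rule and Hölder's inequality then give $\|w\|_{W^{m,2}}\le CM$. We have
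$$F(t)=F(0)+\int_0^tw\,dG,\qquad G(t)=\int_0^te^{p+r_0},\qquad G(1)\le e.$$

As $p$ varies, the derivatives of two distinct functions $G$ agree at no more than $m-1$ points. Their difference thus has at most $m$ zeros and cannot alternate in sign at $m+2$ points. So these $G$ form a VC-subgraph class of index at most $m+2$. They have an $(\epsilon/M)$-net in $L_2(Q+dt)$, again chosen among themselves, of log-cardinality at most $C\log(CM/\epsilon)$. The identity
$$\int_0^tw\,dH=w(t)H(t)-\int_0^tw'H,\qquad H(0)=0,$$
shows that replacing $G$ by a net point changes $F$ by at most $C\epsilon$ in $L_2(Q)$.

It remains to fix $G$ and consider the operator $\mathcal Vw(t)=\int_0^tw\,dG$ from $W^{m,2}$ to $L_2(Q)$. Weighted Volterra operators of this kind are studied by Lifshits and Linde (2002); we need a bound uniform in $G$ and $Q$.

Partition $[0,1]$ into at most $CN$ intervals $I$ such that $|I|\le1/N$, $\int_IdG\le e/N$, and the interior of $I$ has $Q$-measure at most $1/N$. Let $t_I$ be the left endpoint of $I$, and let $P_I$ be the Taylor polynomial of $w$ at $t_I$ of degree less than $m$. Define $\mathcal V_Nw=\mathcal Vw$ at the partition points, and
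$$\mathcal V_Nw(t)=\mathcal Vw(t_I)+\int_{t_I}^tP_I\,dG$$
in the interior of $I$. This operator has rank at most $CN$. Since $|w-P_I|\le N^{1/2-m}\|w^{(m)}\|_{L_2(I)}$ on $I$,
$$\|\mathcal Vw-\mathcal V_Nw\|_{L_2(Q)}^2\le\sum_I\frac1N\cdot\frac{e^2}{N^2}\cdot N^{1-2m}\|w^{(m)}\|_{L_2(I)}^2=e^2N^{-2k}\|w^{(m)}\|^2.$$
Also $\|\mathcal V\|\le C$. By Carl's inequality, the functions $\mathcal Vw$ with $\|w\|_{W^{m,2}}\le CM$ have entropy at most $C(M/\epsilon)^{1/k}$. Adding the costs of choosing $r_0$, $G$ and $F(0)$ proves the lemma. □

## Appendix B

### Proof of Lemma 4.3

Put $b_n=(nM_n^2)^{-1/(2k+1)}$. Then
$$v_n=(nb_n)^{-1/2}=b_n^kM_n,\qquad b_n\to0,\qquad n^{1/3}b_n\to\infty,\qquad\delta_n=o(v_n).$$
We work on the event of Lemma 4.2 and write $\hat F=\hat F_{k,\lambda}$. A small constant $\kappa\le1/2$ will be chosen below.

If $\lambda\ge(\kappa b_n)^k$, bound $K_k(\lambda)$ by its value at $F_1$ and divide (13) by $\lambda^2$. This gives $J_k(\hat F)\le BM_n$, with $B$ depending on $\kappa$.

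Suppose now that $\lambda<(\kappa b_n)^k$. Let $b$ be the smallest power of two with $b\ge\max(\lambda^{1/k},n^{-1/3})$, and put $v=(nb)^{-1/2}$. For large $n$,
$$b\le2\kappa b_n,\qquad v\le b,\qquad v_n^2\le2\kappa v^2,\qquad\lambda\le\lambda M_n\le v_n\le v.$$

*A competitor that fits the noise.* Let $\phi$ be smooth, supported in $(0,1)$, with values in $[0,1]$ and equal to one on $[1/3,2/3]$. Place $\lfloor|S|/b\rfloor$ translates $\phi_j$ of $\phi(\cdot/b)$ in $S$, with disjoint supports. Define
$$X_j=\frac1n\sum_i\xi_i\psi'(F_1(T_i))\phi_j(T_i).$$
Given the design, the $X_j$ are independent and centered. By (5) and the cell counts in the proof of Lemma 4.2, $EX_j^2\asymp b/n$ and $EX_j^4\le C(b/n)^2$. Hence $E|X_j|\ge c\sqrt{b/n}$. Chebyshev's inequality gives $\sum_j|X_j|\ge cv$, except with probability $O(b)$. These probabilities sum to $O(b_n)$ over dyadic $b\le b_n$. So w.p.a.1 the bound holds for all the values of $b$ at once.

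For a small constant $\alpha>0$, set
$$F_2=F_1+\alpha v\sum_j\operatorname{sign}(X_j)\phi_j.$$
By (5), the function $u=F_2'/F_1'-1$ satisfies $|u^{(i)}|\le C\alpha(v/b)b^{-i}$ for $0\le i\le m$. As $v\le b$, we have $|u|\le1/2$ for small $\alpha$. Thus $F_2$ is increasing with the same endpoint values as $F_1$, and $F_2\in\mathbb F_k$. The chain rule applied to $\log(1+u)$ gives
$$\lambda J_k(F_2)\le\lambda J_k(F_1)+C\lambda\alpha vb^{-k}\le Av_n+C\alpha v.$$
Next, $D_n(F_2)\le C(v_n^2+\alpha^2v^2)$, and (11) with $b_n$ in place of $b$ gives $|\Xi_n(F_1)|\le Cv_n^2$. A Taylor expansion of $\psi$ gives
$$\Xi_n(F_2)\ge\Xi_n(F_1)+\alpha v\sum_j|X_j|-C\alpha^2v^2.$$
Altogether $\Gamma_\lambda(F_2)\le(C\kappa+C\alpha^2-c\alpha)v^2$, with constants independent of $\alpha$ and $\kappa$. Choose first $\alpha$ and then $\kappa$ so that the bracket is negative. Since $\Gamma_\lambda(\hat F)\le\Gamma_\lambda(F_2)+1/n$ and $D_n\ge0$, there is $c_1>0$ such that, for large $n$,
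$$\Xi_n(\hat F)\ge c_1v^2+\lambda^2J_k^2(\hat F).\tag{14}$$

*Such a gain forces a large error.* If $\lambda^{1/k}\ge n^{-1/3}$, then $b^k\le2^k\lambda$. Using $\lambda\le v$ and $\delta_n\le v$ in (11), we obtain
$$\Xi_n(\hat F)\le\lambda^2J_k^2(\hat F)+C\theta v^2+C\theta^{-1}v\,d(\hat F).$$
For a small fixed $\theta$, comparison with (14) gives $d(\hat F)\ge cv$.

If $\lambda^{1/k}<n^{-1/3}$, then $v\asymp n^{-1/3}$, and (10) and (14) again give $d(\hat F)\ge cv$.

In both cases $\|\hat F-F_0\|\ge cv_n$ for large $n$, because $v\ge v_n$ and $\delta_n=o(v_n)$. □
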